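# A Short Self-Contained Proof of Posterior Consistency for Partial Orders from Noise-Free Rank Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchy can be modelled as a partial order and estimated from lists which respect it. Jiang and Nicholls (2024) show that, under a latent variable prior with at least $\lfloor n/2\rfloor$ columns, the posterior concentrates on the true order of $n$ actors if every pair is observed together infinitely often. Their proof combines an analysis of multinomial frequencies with Hiraguchi's bound on the dimension of a partial order, which they cite. We prove the whole result from first principles. A direct construction, which sorts the actors by a score and pairs the two halves greedily, gives Hiraguchi's bound without Dilworth's theorem. One symmetric inequality then gives almost sure convergence. We also note that the original statement must exclude one-column priors on two or three actors.

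*Keywords:* Partial Order, Linear Extension, Order Dimension, Ranking, Posterior Consistency

## 1. Introduction

Rank data often reflect a hierarchy in which some pairs of actors have no order. Nicholls and Muir Watt (2011) and Nicholls et al. (2025) treat such data as random linear extensions of an unknown partial order, with priors developed from the random orders of Winkler (1985). Jiang and Nicholls (2024) add ties and Mallows noise. Their main theoretical result (Proposition 5, with its converse in their Appendix F) says exactly which collections of observed groups allow the noise-free posterior to recover every partial order. That is the theorem we reprove.

It has two parts. The statistical part says that the likelihood separates the truth from its competitors. Jiang and Nicholls obtain this from multinomial counts, the strong law of large numbers, limits of roots of likelihood ratios, and a three-way comparison of sets of linear extensions. One could instead check identifiability and adapt the general theory of Doob (1949) or Schwartz (1965).

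Either route needs the combinatorial part, which says that the prior gives the truth positive probability. This is the theorem of Hiraguchi (1951) that a partial order on $n\ge4$ actors is the intersection of $\lfloor n/2\rfloor$ lists. Later work on these priors also relies on it (Li et al., 2026, Corollary 5). Bogart (1973) gave another proof, and the simplest one known to us is due to Kimble (1973) and Trotter (1975). It uses the chain decomposition theorem of Dilworth (1950) together with a second dimension inequality.

We give short arguments for both parts, and no cited theorem is used in them. The main new element is the construction in Proposition 1. Section 2 treats the prior, Section 3 the observation model and Section 4 the posterior. Section 5 gives an example, compares the proof with earlier ones and credits its ingredients.

### 1.1. Motivation

The dimension bound cannot be avoided. If the posterior concentrates on an order, then that order has positive prior probability, so it is the intersection of the rankings given by the latent columns. The consistency theorem therefore implies Hiraguchi's theorem, and a proof which cites that theorem leaves out the harder half of the work.

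### 1.2. Partial orders

Let $\mathcal H_o$ be the set of strict partial orders on a finite set $o$ of actors, and let $[n]=\{1,\dots,n\}$. We say $a$ is *above* $b$ in $h$ if $a\succ_h b$, and write $a\parallel_h b$ if $a$ and $b$ are distinct and incomparable. The suborder $h[o]$ is the restriction of $h$ to $o$.

A *linear extension* of $h$ is a list of its actors in which $a$ precedes $b$ whenever $a\succ_h b$. These lists form a non-empty set $\mathcal L[h]$. The *intersection* of a family of lists is the order in which $a$ is above $b$ when $a$ precedes $b$ in all of them.

Both parts of the proof use the following operation.

**Definition 1** (Promotion and demotion). To *promote* $a$ in a linear extension, move $a$ and all actors above it to the front. To *demote* $a$, move $a$ and all actors below it to the back. In each case keep the relative order of the moved actors, and that of the unmoved actors.

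Promotion gives another linear extension, because everyone above a moved actor also moves. Afterwards $a$ precedes every other actor that is not above it. Likewise, demotion gives a linear extension in which $a$ follows every other actor that is not below it.

## 2. Prior Models and their Support

### 2.1. The $(K,n,\rho)$-Partial Order Model

**Definition 2** (Nicholls and Muir Watt, 2011). Draw $\rho$ from a prior $\pi_\rho$ on $[0,1)$. Let $\Sigma_\rho$ be the $K\times K$ matrix with diagonal entries $1$ and all other entries $\rho$. Given $\rho$, let $Z\in\mathbb R^{n\times K}$ have independent $\mathcal{MVN}(\mathbf 0,\Sigma_\rho)$ rows. In the order $h(Z)$, actor $a$ is above $b$ when $Z_{a,k}>Z_{b,k}$ for every $k\in[K]$. The prior is $\pi(h)=\Pr(h(Z)=h)$.

**Proposition 1** (Hiraguchi's bound). *If $K\ge\max\{2,\lfloor n/2\rfloor\}$, then every $h\in\mathcal H_{[n]}$ is the intersection of $K$ linear extensions, repetitions allowed.*

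The proof is in Appendix A.

**Proposition 2.** *If $K\ge\max\{2,\lfloor n/2\rfloor\}$, then $\pi(h)>0$ for every $h\in\mathcal H_{[n]}$.*

*Proof.* Take $K$ lists with intersection $h$. The matrices whose $k$th column decreases strictly along the $k$th list, for every $k$, form a non-empty open set on which $h(Z)=h$. For each $\rho\in[0,1)$ the matrix $\Sigma_\rho$ is positive definite, so $Z$ has an everywhere positive density and this set has positive probability. Now average over $\rho$. ∎

### 2.2. The $(PDP,\rho)$-Partial Order Model

This subsection is not needed for the main theorem. For completeness we include the projectivity of the model with ties (Jiang and Nicholls, 2024, Proposition 3).

On a set $o$ of $r$ actors, this model independently draws $K$ from a geometric distribution, $\rho$ from $\pi_\rho$, and a partition $S=(S_1,\dots,S_C)$ of $o$ with the Poisson–Dirichlet probability

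$$
P_{\eta,o}(S)=\frac{\prod_{c=1}^{C-1}(\eta_b+c\eta_a)\ \prod_{c=1}^{C}\prod_{j=1}^{|S_c|-1}(j-\eta_a)}{\prod_{t=1}^{r-1}(\eta_b+t)},\tag{1}
$$

where $0\le\eta_a<1$ and $\eta_b>-\eta_a$. Each cluster receives one independent $\mathcal{MVN}(\mathbf 0,\Sigma_\rho)$ row. Its members share that row and are tied. Other relations are read from the rows as in Definition 2. Call the resulting distribution $\pi^*_o$.

**Proposition 3.** *If $o\subset o'$ and $H^*\sim\pi^*_{o'}$, then $H^*[o]\sim\pi^*_o$.*

The proof is in Appendix B.

## 3. The Observation Model for List Data

In the noise-free model, a list observed under $g\in\mathcal H_o$ has distribution

$$
p(l\mid g)=\frac{\mathbb 1_{l\in\mathcal L[g]}}{|\mathcal L[g]|}.
$$

For a sequence $\mathbf x$ of $t$ independent lists, $p(\mathbf x\mid g)$ is the corresponding product.

**Proposition 4.** *For distinct $g,g'\in\mathcal H_o$ there is $q\in[0,1)$ such that, for all $t\ge1$,*

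$$
\sum_{\mathbf x}\min\{p(\mathbf x\mid g),\,p(\mathbf x\mid g')\}\le q^t,\tag{2}
$$

*where $\mathbf x$ ranges over sequences of $t$ lists of $o$.*

*Proof.* The statement is symmetric in $g$ and $g'$, so we may suppose that some $a$ is above some $b$ in $g'$ but not in $g$. Promoting $b$ in any linear extension of $g$ gives a list $l\in\mathcal L[g]\setminus\mathcal L[g']$. Sequences containing $l$ contribute zero to the sum. The others have total probability $(1-p(l\mid g))^t$ under $g$, so we take $q=1-p(l\mid g)$. ∎

## 4. Bayesian Inference

Let $o_i\subseteq[n]$, $i\in I$, be the finitely many observable groups. The data $\mathbf y$ consist of $N_i$ lists $y_{i,1},\dots,y_{i,N_i}$ of each group $o_i$. The likelihood depends on $(Z,\rho)$ only through $h(Z)$, so integrating out the latent variables gives

$$
\pi(h\mid\mathbf y)\propto\pi(h)\prod_{i\in I}p(y_{i,1:N_i}\mid h[o_i]).\tag{3}
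$$

### 4.1. The posterior in the large data limit

**Proposition 5** (Consistency; Jiang and Nicholls, 2024). *Let $K\ge\max\{2,\lfloor n/2\rfloor\}$. For a true order $h^\dagger\in\mathcal H_{[n]}$, let $y_{i,j}\sim p(\cdot\mid h^\dagger[o_i])$ independently for $i\in I$ and $j\ge1$. Then*

$$
\pi(h^\dagger\mid\mathbf y)\to1\quad\text{almost surely as }\ \min_{i\in I}N_i\to\infty
$$

*holds for every $h^\dagger\in\mathcal H_{[n]}$ if and only if*

$$
\text{every pair of distinct actors lies in some }o_i,\ i\in I.\tag{$*$}
$$

The proof is in Appendix C. It places no condition on the relative growth of the $N_i$.

The original statement assumes $K\ge\lfloor n/2\rfloor$. This differs from our hypothesis only when $K=1$ and $n\le3$. The case $n=1$ is trivial. For $K=1$ and $n\in\{2,3\}$ the statement is false: one column almost surely gives a total order, so the empty order always has posterior probability zero. In those two cases Appendix C still gives consistency under $(*)$ at every total order, which is all that is true.

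The sufficiency proof uses only that $\pi(h^\dagger)>0$ and that $p(\cdot\mid g)$ has support exactly $\mathcal L[g]$. It therefore also covers any fixed non-uniform observation model with that support. It covers the prior of Section 2.2 as well, once ties are read as incomparabilities, since that prior gives positive probability to the partition into singletons and to every $K$.

## 5. Example and Comparison of Proofs

### 5.1. An order on five actors

We illustrate the construction of Appendix A, using its notation. Let $h$ have the relations $1\succ4$, $1\succ5$, $2\succ4$ and $3\succ5$. The scores are $2,1,1,-2,-2$, so we may take $l=(1,2,3,4,5)$, with $U=\{1,2\}$, $z=3$ and $D=\{4,5\}$.

The pair $(d_1,u_1)=(5,2)$ is matched and $(d_2,u_2)=(4,1)$ is spare. They give the lists $(1,3,5,2,4)$ and $(2,1,4,3,5)$. Since $3\parallel1$, the middle actor is exposed, and promoting it changes the first list to $(3,1,5,2,4)$. The two lists now have intersection $h$.

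### 5.2. Comparison with earlier proofs

The Kimble–Trotter proof takes a largest antichain $A$ and bounds the dimension by both $|A|$ and $\max\{2,n-|A|\}$. The first bound needs Dilworth's theorem and a linear extension adapted to each chain. The second needs the theorem that deleting any actor lowers the dimension by at most one, followed by an analysis of the orders with two actors outside an antichain.

Appendix A needs none of these results. After deleting isolated and duplicated actors, it writes down all the lists at once, whatever the width of the order. Its pairing is greedy and need not be of maximum size.

We have not seen this construction elsewhere, but several of its ingredients are known.

- Deleting isolated and duplicated actors is standard, and our score is the Copeland score of voting theory.
- Serving both members of an incomparable pair with one list goes back to Hiraguchi; see Biró et al. (2016, Proposition 2.3).
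- The closest precedent is the use of maximal matchings of incomparable pairs for orders of height two (Biró et al., 2016, Lemma 2.7; see also Erdős et al., 1991).
- The extremal pair in Step 4 is a critical pair, a notion due to Rabinovitch and Rival (1979).

What we add is the balanced cut of the score ranking. Balance lets the unmatched actors share lists too, and the score removes the need for an extra list.

On the statistical side, the sum in (2) is the classical testing affinity (Le Cam, 1973). Because it is symmetric, we need not distinguish competitors with too many relations from those with too few. No frequencies, law of large numbers or comparison of numbers of linear extensions are required.

## 6. Conclusion and Future Work

Posterior consistency, including the dimension bound it contains, follows from elementary rearrangements of lists. Applied to the score ranking, they show that every order has prior mass. Applied to a pair on which two orders disagree, they give a list which one order allows and the other forbids. Under Mallows or queue-jumping noise no list is forbidden, so those models would need a different argument for this second step.

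## Appendix A. Proof of Proposition 1

**Proposition 1.** *If $K\ge\max\{2,\lfloor n/2\rfloor\}$, then every $h\in\mathcal H_{[n]}$ is the intersection of $K$ linear extensions, repetitions allowed.*

*Proof.* Fix $K$ and use induction on $n$, the case $n=1$ being trivial. Call an actor *isolated* if it is incomparable with all others. Call two actors *twins* if they have the same actors above them and the same actors below them.

If $w$ is isolated or has a twin, take $K$ lists for the order without $w$. Insert an isolated $w$ at the front of the first list and at the back of the others. Otherwise insert $w$ just before its twin in the first list and just after it in the others. As $K\ge2$, the intersection is $h$. So assume there are no isolated actors and no twins. We construct $m=\lfloor n/2\rfloor$ lists with intersection $h$.

**Step 1: sort and pair.** Give each actor the score

$$
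s(a)=|\{w:w\prec a\}|-|\{w:w\succ a\}|.
$$

By transitivity, $a\succ b$ implies $s(a)>s(b)$. Hence a list $l$ of the actors by non-increasing score is a linear extension. Let $U$ be its first $m$ actors and $D$ its last $m$.

Choose disjoint incomparable pairs from $D\times U$ until no more can be added, and call their members *matched*. The other members of $D$ and $U$ are *spare*. Each side has equally many spare actors, so pair these too. This gives pairs $(d_k,u_k)\in D\times U$, $k\in[m]$, covering $D\cup U$.

**Step 2: make one list for each pair.** For a matched pair, form $l^{(k)}$ from $l$ by promoting $d_k$ and then demoting $u_k$. The demotion does not move $d_k$, because $d_k\parallel u_k$.

For a spare pair, cut $l$ into two blocks just after $U$. Demote $u_k$ within the first block, promote $d_k$ within the second, and rejoin the blocks.

In both cases $l^{(k)}$ is a linear extension with these properties:

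- **(i)** $d_k$ precedes all actors outside $U$ that are incomparable with it, and $u_k$ follows all actors in $U$ that are incomparable with it.
- **(ii)** If the pair is matched, (i) holds without the restrictions "outside $U$" and "in $U$".

If $n$ is odd, there is also a middle actor $z$. It is not isolated, so after reversing $h$ and $l$ at the outset if necessary, it is above some actor. That actor lies in $D$, and we number it $d_1$.

Call $z$ *exposed* if it is incomparable with a spare actor of $U$. In that case we can arrange that $u_1\not\succ z$. If $d_1$ is spare, choose that actor of $U$ as its partner in Step 1. If $d_1$ is matched, then $u_1\succ z\succ d_1$ is already impossible.

If $z$ is exposed, promote it in $l^{(1)}$. This moves only actors above $d_1$ and does not move $u_1$, so (i) and (ii) remain true.

**Step 3: every incomparable pair of $l$ is reversed.** Suppose $a\parallel b$ and $a$ precedes $b$ in $l$. We check that $b$ precedes $a$ in some $l^{(k)}$.

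If $a\notin U$, then $b$ is some $d_k$. If $b\in U$, then $a$ is some $u_k$. In both cases (i) applies.

Otherwise $a\in U$ and $b\notin U$. If either is matched, (ii) applies. If neither is, then $b\notin D$, since no further incomparable pair could be added in Step 1. So $b=z$, which is exposed and was promoted in $l^{(1)}$.

**Step 4: the list $l$ itself is not needed.** Suppose the intersection $h'$ of $l^{(1)},\dots,l^{(m)}$, which contains $h$, has a relation $a\succ_{h'}b$ that is not in $h$. Choose one maximising $s(a)-s(b)$, and note that $a\parallel_h b$.

If $w\succ_h a$, then $w\succ_{h'}b$ with a larger score difference, so $w\succ_h b$. In the same way, $w\prec_h b$ implies $w\prec_h a$. These two inclusions give $s(a)\ge s(b)$, and equality would make $a$ and $b$ twins. Thus $s(a)>s(b)$, so $a$ precedes $b$ in $l$. By Step 3, some $l^{(k)}$ puts $b$ before $a$, contradicting $a\succ_{h'}b$.

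Hence $h'=h$. Repeating lists brings their number up to $K$. ∎

## Appendix B. Proof of Proposition 3

**Proposition 3.** *If $o\subset o'$ and $H^*\sim\pi^*_{o'}$, then $H^*[o]\sim\pi^*_o$.*

*Proof.* We use the Chinese restaurant construction (Pitman, 2006). Draw $K$ and $\rho$, and let the actors arrive one at a time, those of $o$ first. The first starts a cluster with a fresh Gaussian row. When $t$ actors occupy $C$ clusters, the next joins cluster $c$ with probability $(|S_c|-\eta_a)/(\eta_b+t)$. With the remaining probability $(\eta_b+C\eta_a)/(\eta_b+t)$ it starts a cluster with a fresh row.

Multiplying these probabilities gives (1) at every stage. The order therefore has distribution $\pi^*_o$ once $o$ has arrived, and $\pi^*_{o'}$ at the end. Later arrivals do not change earlier relations. ∎

## Appendix C. Proof of Proposition 5

**Proposition 5.** *Let $K\ge\max\{2,\lfloor n/2\rfloor\}$. The posterior (3) concentrates almost surely on the true order as $\min_i N_i\to\infty$, for every true order $h^\dagger$, if and only if $(*)$ holds.*

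*Proof.* Assume $(*)$ and fix $h\ne h^\dagger$. Proposition 2 gives $\pi(h^\dagger)>0$, so by (3),

$$
\pi(h\mid\mathbf y)\le\frac{\pi(h)}{\pi(h^\dagger)}\prod_{i\in I}R_i(N_i),
\qquad
R_i(t)=\frac{p(y_{i,1:t}\mid h[o_i])}{p(y_{i,1:t}\mid h^\dagger[o_i])}.
$$

Groups with $h[o_i]=h^\dagger[o_i]$ contribute the factor $1$. By $(*)$ there is at least one other group, since $h$ and $h^\dagger$ disagree on some pair.

For each such group, $\mathbb E\min\{1,R_i(t)\}$ is the sum in (2) with $g=h^\dagger[o_i]$ and $g'=h[o_i]$. The series $\sum_t\min\{1,R_i(t)\}$ therefore has finite expectation, so $R_i(t)\to0$ almost surely. Hence $\pi(h\mid\mathbf y)\to0$ almost surely as $\min_iN_i\to\infty$. Summing over the finitely many $h\ne h^\dagger$ gives $\pi(h^\dagger\mid\mathbf y)\to1$.

For the converse we use the example of Jiang and Nicholls (2024). Suppose no group contains both $a$ and $b$. Let $h^\dagger$ be the empty order and let $h$ have the single relation $a\succ b$. They have the same likelihood, so by Proposition 2, for all data,

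$$
\pi(h^\dagger\mid\mathbf y)\le\frac{\pi(h^\dagger)}{\pi(h^\dagger)+\pi(h)}<1.
$$

The bound does not depend on the $N_i$, so consistency fails at $h^\dagger$. ∎
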